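# MINIMAX CAUSAL FILTERING FOR CONTAMINATED RATIONAL SPECTRA

Claude

*Autonomous unpublished manuscript*

A scalar stationary sequence is to be estimated causally in additive orthogonal noise, and each of the two spectra is known only up to an arbitrary contamination of given power. The nominal densities are rational of order $d$ and have a positive sum. We prove that, unless the minimax filter is constant, it maps the unit disc at most $d$-to-one into a lens, and the least favorable contaminations are analytic densities on two disjoint systems of at most $3d$ frequency bands each. Linear growth in $d$ is unavoidable, and bounds linear in $d+|k|$ hold for any lag or lead $k$. Under the same assumptions the best filter of order $p$ has excess error $\exp(-\Theta(\sqrt p))$. For $d=1$ and zero lag, the minimax filter is a Riemann map onto the noncontact set of an explicit obstacle problem. For a known positive rational signal density and noise in any 2-alternating capacity class, a minimax filter is either zero or given by a Huber–Strassen derivative and finitely many equations.

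*AMS subject classifications.* Primary 62M20; secondary 60G35, 93E11, 30H10.
*Key words and phrases.* Minimax filtering, contamination, Choquet capacities, Hardy spaces, obstacle problem.

## 1. Introduction

Let $Y_t=S_t+N_t$, $t\in\mathbb Z$, where $S$ and $N$ are orthogonal wide-sense stationary sequences with spectral measures $m_S$ and $m_N$ on the unit circle $\mathbb T$. Write $\mathbb D$ for the open unit disc, $\sigma$ for normalized arc length, and $z=e^{i\theta}$ for the unit delay. Estimating $S_t$ by a filter with transfer function $g$ gives the mean-square error

$$e(g;m_S,m_N)=\int|1-g|^2\,dm_S+\int|g|^2\,dm_N. \tag{1}$$

We allow the filter to use only $\{Y_s:s\le t+k\}$. Thus $k=0$ is filtering, $k<0$ is prediction, and $k>0$ is fixed-lag smoothing. Let $\mathscr H_k$ consist of the Borel functions on $\mathbb T$ that agree $\sigma$-a.e. with an element of $z^{-k}H^2$. If the absolutely continuous part of $m=m_S+m_N$ has density bounded away from zero, then $\mathscr H_k\cap L^2(m)$ is the closed span of $\{z^j:j\ge-k\}$ in $L^2(m)$, by the Szegő–Kolmogorov–Krein theorem. (For this and other standard facts on Hardy spaces, see [2, 7].) Given classes $\mathscr M_S$ and $\mathscr M_N$ of spectra, we study the game

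$$\min_{g\in\mathscr H_k}\ \sup_{(m_S,m_N)\in\mathscr M_S\times\mathscr M_N}e(g;m_S,m_N). \tag{2}$$

A pair of spectra is called *least favorable* if it is part of a saddle point.

Poor [16] solved this game without the causality restriction, for all classes generated by 2-alternating capacities, using the theorem of Huber and Strassen [9]. For contaminated spectra his smoother is the nominal one clipped to an interval, and the contaminations sit where the clipping occurs.

Causality couples the frequencies, and much less is known in its presence. Minimax theorems and optimality equations were given by Vastola and Poor [21], Franke and Poor [4], and Moklyachuk [13]. The explicit solutions concern noiseless prediction [3, 8] or special noise spectra such as white noise [15, 21]; see the survey [10]. Contamination of just one spectrum leads to an $H^2$ problem with one $H^\infty$ constraint. For problems of that kind Megretski [12] proved that the optimum is irrational, and Malik, Kargin, Hajar and Hassibi [11] found a finite parametrization for scalar disturbances. A related problem with one pointwise constraint is treated in [1].

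Here both spectra are contaminated. There are then two $H^\infty$ terms, and the auxiliary function that is rational in the case of one constraint need no longer be rational. To our knowledge it was not known whether the least favorable contaminations occupy finitely many bands. Theorem 2.2 shows that they do, for rational nominal spectra and a nonconstant minimax filter. The bound is linear in the order and the lag, and it does not depend on the coefficients or the contamination powers. Section 3 uses this to identify the filter for first-order models and to find the exact order of the exponent in finite-order approximation. Section 4 gives a causal counterpart of Poor's formula when one spectrum is known and rational.

## 2. The minimax filter for contaminated classes

Let $f_S=P_S/Q$ and $f_N=P_N/Q$, where $P_S,P_N,Q$ are nonnegative trigonometric polynomials of degree at most $d$. Assume that $Q$ and $P=P_S+P_N$ have no zeros on $\mathbb T$. Put

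$$f=f_S+f_N,\qquad n=d+|k|,\qquad k_+=\max(k,0).$$

Fix $\varepsilon_S,\varepsilon_N>0$. In this section and the next,

$$\mathscr M_S=\{f_S\sigma+\alpha:\alpha\ge0,\ \alpha(\mathbb T)=\varepsilon_S\},\qquad \mathscr M_N=\{f_N\sigma+\beta:\beta\ge0,\ \beta(\mathbb T)=\varepsilon_N\}.$$

The worst-case error of $g$ is at least

$$J(g)=\int\big(|1-g|^2f_S+|g|^2f_N\big)\,d\sigma+\varepsilon_S\|1-g\|_\infty^2+\varepsilon_N\|g\|_\infty^2, \tag{3}$$

with equality when $g$ is continuous.

**LEMMA 2.1.** *The functional $J$ has a unique minimizer $h$ in $z^{-k}H^\infty$. The derivative of $z^kh$ is in $H^2$, so $z^kh$ is Hölder continuous of order $1/2$ on $\overline{\mathbb D}$. This continuous $h$ is minimax for (2), and a least favorable pair exists.*

**PROOF.** The functional is strictly convex and weak-star lower semicontinuous, and its sublevel sets are bounded. Hence $h$ exists and is unique. Set

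$$a=\|1-h\|_\infty,\qquad b=\|h\|_\infty,\qquad L=\{w\in\mathbb C:|1-w|\le a,\ |w|\le b\}. \tag{4}$$

Then $h$ minimizes the integral in (3) over the convex set of $L$-valued $g\in z^{-k}H^\infty$. Therefore $\operatorname{Re}\int(fh-f_S)\overline{(g-h)}\,d\sigma\ge0$ for such $g$.

Let a subscript $\tau$ denote rotation of the argument through the angle $\tau$. Apply the inequality with $g=h_\tau$. Apply it also with $g=h_{-\tau}$, rotate that integral, and add. This gives

$$\int f|h_\tau-h|^2d\sigma\le\operatorname{Re}\int\big[(f-f_\tau)h_\tau+f_{S,\tau}-f_S\big]\overline{(h_\tau-h)}\,d\sigma .$$

Thus $\|h_\tau-h\|_2=O(|\tau|)$, which is the stated regularity. Being continuous, $h$ is minimax.

For continuous $g$ the error is affine and weakly continuous on the compact convex set $\mathscr M_S\times\mathscr M_N$. The minimax theorem [20] gives a pair for which the infimum of the error over continuous $g\in\mathscr H_k$ is $J(h)$. By density this is also the infimum over $\mathscr H_k$. So the pair and $h$ form a saddle point. ∎

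We keep the notation (4), and write $\Pi$ for the nearest-point projection of $\mathbb C$ onto the lens $L$.

**THEOREM 2.2.** *Suppose that $h$ is not constant, and let $(q_S,q_N)$ be any least favorable pair. There is a $K\in z^{k+1}H^1$ such that the meromorphic function $W=(f_S+K)/f$ has the following properties.*

(i) *$h=\Pi(\overline W)$ a.e. on $\mathbb T$.*

(ii) *Neither $h$ nor $W$ takes any value more than $n$ times in $\mathbb D$.*

(iii) *There are disjoint nonempty open sets $B_S,B_N\subset\mathbb T$, each consisting of at most $8n$ arcs, and of at most $3n$ arcs if $k\le0$, such that*

$$\frac{dq_S}{d\sigma}=f_S+f\Big(\frac{(1-h)(1-W)}{a^2}-1\Big)1_{B_S},\qquad \frac{dq_N}{d\sigma}=f_N+f\Big(\frac{hW}{b^2}-1\Big)1_{B_N}.$$

*Neither measure has a singular part. The added densities are positive on $B_S$ and $B_N$ respectively. Moreover $|1-h|=a$ on $B_S$ and $|h|=b$ on $B_N$.*

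(iv) *Both $h$ and $W$ continue analytically across $\mathbb T\setminus X$, where $X$ is the finite set of endpoints of these arcs.*

For $k\ge0$, the filter $h$ is constant exactly when some member of $\mathscr M_S$ is proportional to some member of $\mathscr M_N$; see Section 5.

Let $\mathscr G$ be the class of quotients of an $H^1$ function by a polynomial whose zeros lie in $\mathbb D$. It is closed under multiplication by $h$. Each $F\in\mathscr G$ is an $H^1$ function plus a rational function that is regular on $\mathbb T$. The Poisson formula and Schwarz reflection therefore give the following facts for an open arc $I$.

(A) If $\operatorname{Re}F\ge\gamma$ a.e. on $I$, then $\liminf\operatorname{Re}F\ge\gamma$ as any point of $I$ is approached from $\mathbb D$. In particular, if the boundary values agree a.e. on $I$ with a continuous function, then $F$ extends continuously to $I$.

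(B) If $F$ is real a.e. on $I$, then $F$ continues analytically across $I$.

If a meromorphic function $F$ has finitely many zeros and poles in $\mathbb D$, let $\operatorname{ind}F$ be the number of zeros minus the number of poles. This is its winding number on circles close to $\mathbb T$.

**PROOF OF THEOREM 2.2.** *Step 1: the projection formula.* Write $q_S=f_S\sigma+\alpha$ and $q_N=f_N\sigma+\beta$. The pair maximizes the error of $h$, so $\alpha$ is carried by $\{|1-h|=a\}$ and $\beta$ by $\{|h|=b\}$. The filter minimizes the error for the pair, so the measure $(\bar h-1)q_S+\bar hq_N$ annihilates $z^j$ for $j\ge-k$. By the theorem of F. and M. Riesz,

$$(\bar h-1)q_S+\bar hq_N=K\sigma,\qquad K\in z^{k+1}H^1. \tag{5}$$

Since $h$ is not constant, $L$ has an interior point $w_0$. Multiply the singular part of (5) by $h-w_0$ and take real parts. The coefficient of the singular part of $\alpha$ is at least $a(a-|1-w_0|)>0$, and that of the singular part of $\beta$ is at least $b(b-|w_0|)>0$. Both singular parts therefore vanish.

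Write $\alpha=\lambda f\sigma$ and $\beta=\mu f\sigma$. Then (5) becomes

$$\overline W=h+\lambda(h-1)+\mu h\quad\text{a.e.} \tag{6}$$

The vector $\lambda(h-1)+\mu h$ lies in the outward normal cone of $L$ at $h$. This proves (i).

Let $E=\{z\in\mathbb T:|1-h|=a,\ |h|=b\}$. On $E$ the nonconstant function $h$ takes at most two values, so $\sigma(E)=0$. Each of $\lambda,\mu$ is thus positive on a set of positive measure outside $E$. It follows that neither disc in (4) contains the other. Their boundary circles cross at two points $c,\bar c$ with $\operatorname{Im}c>0$, and

$$L\cap\mathbb R=[1-a,b]\subset[-b,b].$$

*Step 2: valence.* Since $P>0$ on $\mathbb T$, the polynomial $z^dP$ has $d$ zeros in $\mathbb D$. Hence $W=z^d(P_S+QK)/(z^dP)$ belongs to $\mathscr G$ and has at most $d+(-k-1)_+$ poles. The function $h$ has at most $k_+$ poles. Together they have at most $n$.

Fix $\zeta\in\mathbb C$ and put $G=(h-\Pi\zeta)(W-\bar\zeta)\in\mathscr G$. By (i) and the monotonicity inequality for projections onto convex sets,

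$$\operatorname{Re}G\ge|h-\Pi\zeta|^2\quad\text{a.e. on }\mathbb T.$$

So $G\not\equiv0$, and (A) gives $\operatorname{ind}(G+\eta)=0$ for every $\eta>0$. Letting $\eta\to0$, Hurwitz's theorem gives $\operatorname{ind}G\le0$. The index is additive, so the two factors of $G$ have at most $n$ zeros between them.

If $w\notin L$, then near $\mathbb T$ the function $h-w$ stays in a half-plane that omits zero. Thus $\operatorname{ind}(h-w)=0$. We have proved (ii), and more precisely that

$$h\text{ takes each value in }L\text{ at most }n\text{ times, and each other value at most }k_+\text{ times.} \tag{7}$$

*Step 3: the bands.* Put $Z=hW$ and $O_N=\{z\in\mathbb T:|1-h|<a\}$. On this open set $\lambda=0$, so $Z=(1+\mu)|h|^2$ is real. By (B), $Z$ is analytic across $O_N$. Since $\mu>0$ only where $|h|=b$,

$$|h|^2=\min(Z,b^2),\qquad \mu=(Z/b^2-1)_+\qquad\text{on }O_N. \tag{8}$$

Define $B_N=\{z\in O_N:Z>b^2\}$. Then $\mu=0$ a.e. off $B_N$.

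Define $O_S$ and $B_S$ by the substitution

$$(h,W,a,b,\lambda,\mu)\mapsto(1-h,1-W,b,a,\mu,\lambda),$$

which preserves (6), (7) and the numbers of poles. The sets $B_S,B_N$ are nonempty and disjoint, and $\mathbb T=O_S\cup O_N\cup E$. This proves (iii) except for the number of arcs.

By symmetry it is enough to count the components of $B_N$, which we call *noise bands* and orient by increasing $\theta$. On a noise band $|h|=b$, so $h$ is analytic across it by reflection. Its values there lie in the open arc $\Gamma$ of $\partial L$ that runs from $\bar c$ through $b$ to $c$. We distinguish three types of band.

- Type I: either $\operatorname{Im}h\ge0$ on the band and its initial point is not in $E$, or $\operatorname{Im}h\le0$ on the band and its terminal point is not in $E$.
- Type II: $\operatorname{Im}h$ takes both signs on the band.
- Type III: all other bands. Each has an endpoint in $E$.

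*Step 4: types II and III.* Let $w\in\Gamma$ avoid the countably many critical values of $h$ on $B_N$. Near a point of $B_N$ where $h=w$, the function $h$ maps the inner side of $\mathbb T$ onto one side of $\Gamma$. For small $\delta>0$ it therefore takes one of the values $(1\pm\delta)w$ at a nearby point of $\mathbb D$. By (7), the equation $h=w$ has at most $n+k_+$ solutions in $B_N$.

The image of a band of type II contains all points of $\Gamma$ near $b$. Any finite family of these bands therefore shares a noncritical value, and there are at most $n+k_+$ of them. The same argument near $c$ and near $\bar c$ gives at most $2(n+k_+)$ bands of type III.

If $k\le0$, then $h(\mathbb D)\subset L$, and the Cauchy–Riemann equations show that $\arg h$ is nondecreasing along each noise band. So $h$ cannot equal $c$ at an initial point or $\bar c$ at a terminal point. In this case type III does not occur.

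*Step 5: type I.* Take any $j$ bands of type I. We shall show that $j\le2n$.

The endpoint named in the definition lies in $O_N$. There $Z$ is analytic and equals $b^2$, while $Z>b^2$ inside the band. Also $\operatorname{Im}h$ has only isolated zeros in a band. We can therefore choose one level $t>b^2$, close to $b^2$, and a point in each of the $j$ bands at which

$$Z=t,\qquad \operatorname{Im}h\cdot\partial_\theta Z>0 .$$

For $\eta>0$ define

$$F=Z-t-\eta h=h(W-\eta)-t .$$

By the implicit function theorem, each chosen point moves to a zero of $F$, its coordinate $\theta$ changing by $\eta h/\partial_\theta Z+O(\eta^2)$. This has positive imaginary part. Hence $F$ has at least $j$ zeros in $\mathbb D$ for all small $\eta$.

To bound the number of zeros from above, we compare $F$ with a Möbius transform of $W$. Put $\xi_+=\eta+t/b$ and, if $a>1$, put $\xi_-=\eta-t/(a-1)$. Define

$$M(\xi)=\xi-\xi_+\quad(a\le1),\qquad M(\xi)=\frac{\xi-\xi_+}{\xi-\xi_-}\quad(a>1).$$

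The map $M$ preserves the upper and lower half-planes. Take $\eta$ so small that $b^2+b\eta<t$, and consider

$$\psi(\xi)=(\xi-\eta)\Pi\xi-t,\qquad \xi\in\mathbb R.$$

This function is negative on $[1-a,b]$. It is affine with slope $b$ to the right of that interval, and affine with slope $1-a$ to the left. Consequently $\xi_\pm$ lie outside the interval, and at every other real point $\psi$ and $M$ are nonzero and have the same sign.

There are only countably many points of $B_S\cup B_N$ where $h$ is real. Excluding countably many $\eta$, we may assume that $W\ne\xi_\pm$ at all of them.

We claim that near every $x\in\mathbb T$, inside $\mathbb D$, the quotient $F/M(W)$ is finite and avoids $(-\infty,0]$. From (6),

$$\operatorname{Im}F=-(\lambda+\eta)\operatorname{Im}h,\qquad \operatorname{Im}W=-(1+\lambda+\mu)\operatorname{Im}h\quad\text{a.e.} \tag{9}$$

Suppose first that $h(x)$ is not real, as is the case for every $x\in E$. Since $h$ is continuous, both expressions in (9) have one sign and are bounded away from zero on an arc around $x$. By (A), $F$ and $M(W)$ lie in the same open half-plane near $x$. This proves the claim there.

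Suppose next that $h(x)$ is real. Then $x\in O_S\cup O_N$. By (8) or its counterpart, the right side of (6) is continuous near $x$. So $W$ extends continuously to $x$, with a real value $\xi$ satisfying $h(x)=\Pi\xi$. If $\xi\notin[1-a,b]$, then $x\in B_S\cup B_N$. Hence $\xi\ne\xi_\pm$ in every case, and the quotient tends to $\psi(\xi)/M(\xi)>0$. The claim is proved.

By compactness the quotient has winding number zero on circles close to $\mathbb T$. Using (ii), we obtain

$$\operatorname{ind}F=\operatorname{ind}M(W)\le n.$$

Since $F$ has at most $n$ poles, it has at most $2n$ zeros. Thus $j\le2n$.

There are therefore at most $2n+3(n+k_+)\le8n$ noise bands, and at most $3n$ if $k\le0$. This proves (iii).

*Step 6: continuation.* Across a noise band $h$ and $W=Z/h$ are analytic, and the same holds across the components of $B_S$, the *signal bands*. Call the remaining arcs of $\mathbb T\setminus X$ *gaps*. On a gap $W=\bar h$ a.e., so (B) applies to $h+W$ and to $i(h-W)$. This proves (iv). ∎

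## 3. The shape and the order of the minimax filter

We keep the assumptions and notation of Theorem 2.2, and use one more elementary fact.

(C) Let $0<\gamma<2$. If $F$ is analytic for $|\theta-\theta_0|<s$ and $|F|\le|\operatorname{Im}\theta|^{-\gamma}$ there, then $|F(\theta_0)|\le C_\gamma s^{-\gamma}$.

This follows by averaging the subharmonic function $|F|^{1/2}$ over the disc.

For $d=1$ and $k=0$, a nonconstant nominal filter is a Möbius map of $\mathbb D$ onto a disc. The next result shows what replaces that disc.

**THEOREM 3.1.** *Let $d=1$ and $k=0$, and suppose that $h$ is not constant. There are $w_*\in\operatorname{int}L$ and $\rho>0$ with the following property. Let*

$$\varphi(w)=2\rho\log|w-w_*|-|w|^2,$$

*and let $\hat\varphi$ be the least superharmonic majorant of $\varphi$ on $\operatorname{int}L$. Then $h$ maps $\mathbb D$ conformally onto $\{\hat\varphi>\varphi\}$.*

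**PROOF.** By (7), $h$ maps $\mathbb D$ one-to-one onto a domain $\Omega\subset\operatorname{int}L$. By Step 2, $W$ has exactly one pole $z_*$, and it is simple; if there were none, $h$ could take no value at all. Put $w_*=h(z_*)$, and let $\rho$ be the residue of $Wh'$ at $z_*$.

Write $\dot h=izh'$ and, on $\mathbb T$, $\nu=\overline W-h$. On the gaps $\nu=0$. On the bands $\nu$ is an outward normal to $\partial L$, and $h$ moves counterclockwise, as in Step 4. Hence

$$W\dot h=\bar h\dot h+i|\nu||\dot h|\quad\text{on }\mathbb T\setminus X. \tag{10}$$

We first show that $W\dot h\in\mathscr G$. Choose $A\in H^2$ with $\operatorname{Re}A=\operatorname{Re}(\bar h\dot h)$ on $\mathbb T$, and put $G=-i(W\dot h-A)$. By Theorem 2.2(iv), $A$ and $G$ are analytic across $\mathbb T\setminus X$. By (10), $G$ is real there and is bounded below by an $L^2$ function. After reflection, its singularities at $X$ are isolated.

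The standard growth bounds for $H^1$ and $H^2$ give $G=O((1-|z|)^{-3/2})$. By (C), the singularities are at worst simple poles. A simple pole would violate the $L^2$ lower bound on one side. So the singularities are removable, and $W\dot h\in\mathscr G$.

Integrating (10) now gives

$$2\pi\rho=2\operatorname{area}(\Omega)+\int|\nu||\dot h|\,d\theta>0.$$

Since $\rho$ is real, the function

$$U=|h|^2-2\operatorname{Re}\int^zWh'\,dz$$

is single-valued on $\overline{\mathbb D}\setminus\{z_*\}$. It is continuous there and absolutely continuous on $\mathbb T$. By (10) it is constant on $\mathbb T$, and we normalize the constant to be zero.

Put $u=U\circ h^{-1}$ on $\Omega$ and $u=0$ elsewhere. Then $u$ is continuous away from $w_*$, and $u+\varphi$ extends harmonically to all of $\Omega$.

Every point of $\mathbb T$ that $h$ maps into $\operatorname{int}L$ lies in a gap. There $U$ is smooth, $U=0$, and $\partial_zU=(\bar h-W)h'=0$. Apply Green's formula on $\mathbb D$ to $U$ and $\chi\circ h$, where $\chi$ is a test function on $\operatorname{int}L\setminus\{w_*\}$. The boundary terms vanish, so $\Delta u=4\cdot1_\Omega$ on that set. Hence $u+\varphi$ is superharmonic on $\operatorname{int}L$.

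Next we show that $u>0$ on $\Omega$. Let $\Xi=(w-w_*)\cdot\nabla u-2u$. Then

$$\Xi\circ h=2\operatorname{Re}\big[(h-w_*)(\bar h-W)\big]-2U .$$

The terms $|h|^2$ cancel, and $(h-w_*)W\in H^1$. Therefore

$$\Xi\circ h-4\rho\log\Big|\frac{z-z_*}{1-\bar z_*z}\Big|$$

is the real part of an $H^1$ function. Its boundary values are $-2\operatorname{Re}[(h-w_*)\bar\nu]$, which are nonpositive because $w_*\in L$. Thus $\Xi<0$ on $\Omega\setminus\{w_*\}$.

This says that $u/|w-w_*|^2$ strictly decreases along rays from $w_*$ while they are in $\Omega$. Follow such a ray from any point of $\Omega$ until it first meets $\partial\Omega$, where $u=0$. We find that $u>0$ at the starting point.

So $u+\varphi$ is a superharmonic majorant of $\varphi$. Any other one is at least $u+\varphi$ off $\Omega$, and also in $\Omega$ by the minimum principle, since $u\to0$ at $\partial\Omega$. Hence $\hat\varphi=u+\varphi$ and $\Omega=\{\hat\varphi>\varphi\}$. ∎

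We return to arbitrary $d$ and $k$. Let $\Delta_p$ be the infimum of $J(z^{-k}r)-J(h)$ over rational functions $r$ of degree at most $p$ with no poles in $\overline{\mathbb D}$. This is the excess worst-case error of the best stable filter with $p$ states.

**THEOREM 3.2.** *If $h$ is not constant, there are $C_1,C_2>0$, depending on the model and on $k$, such that for all large $p$,*

$$e^{-C_1\sqrt p}\le\Delta_p\le e^{-C_2\sqrt p}.$$

The approximation methods below go back to Newman [14]; see also [6]. Theorem 2.2 is what makes them applicable.

**PROOF.** *Upper bound.* Near $x\in X$ use the coordinate $z=xe^{i\theta}$. The arc just after $x$ is a gap, a noise band or a signal band. Across it, $h$ continues to a small lower half-disc by the respective formulas

$$\overline{W(\bar\theta)},\qquad b^2\big/\,\overline{h(\bar\theta)},\qquad 1+a^2\big/\big(\overline{h(\bar\theta)}-1\big).$$

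Each is $O(1/|\operatorname{Im}\theta|)$. By (C), the continuation is $O(1/s)$ on $|\theta-s|\le s/2$, for small $s>0$. On the real diameter of this disc, $h-h(x)=O(s^{1/2})$ by Lemma 2.1.

Choose $\kappa>0$ so that, in the lower half of the disc, the semicircle has harmonic measure at most $1/6$ at the points $s-iy$ with $0\le y\le\kappa s$. The two-constants theorem gives $h-h(x)=O(s^{1/4})$ at those points. The arc before $x$ is treated in the same way.

It follows that $H=z^kh$ is analytic inside, and continuous up to, a piecewise smooth contour $\Lambda$ that surrounds $\mathbb D$ and meets $\mathbb T$ only at $X$, at nonzero angles. Let $H_0$ be a polynomial that agrees with $H$ on $X$. Then $H-H_0=O(\operatorname{dist}(\cdot,X)^{1/4})$ on $\Lambda$, and

$$H(z)-H_0(z)=\frac1{2\pi i}\int_\Lambda\frac{H(\zeta)-H_0(\zeta)}{\zeta-z}\,d\zeta,\qquad z\in\mathbb D .$$

For a large integer $j$, the part of $\Lambda$ within distance $16^{-j}$ of $X$ contributes $O(2^{-j})$, uniformly in $z$. Cut the rest into $O(j)$ pieces, each containing a point $\zeta_l$ and having length at most $\frac12\operatorname{dist}(\zeta_l,\mathbb T)$. On each piece expand the kernel in powers of $(\zeta-\zeta_l)/(z-\zeta_l)$ and keep $j$ terms. The error is $O(2^{-j})$ for each piece.

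We obtain a rational function of degree $O(j^2)$, with poles outside $\overline{\mathbb D}$, that is uniformly within $O(j2^{-j})$ of $H$. Since $J$ is locally Lipschitz in the uniform norm, the upper bound follows.

*Lower bound.* The closure of $B_N$ is not all of $\mathbb T$. Let $x$ be one of its boundary points, again with local coordinate $\theta$, and put $\psi=b^2-|h|^2$. On one side of $x$ there is a noise band, where $\psi=0$. We claim that on the other side, near $x$,

$$\psi\ge\kappa|\theta|^\gamma\quad\text{for some }\kappa>0,\ \gamma\ge1. \tag{11}$$

If that side is a gap, then $Z$ is real a.e. near $x$, and so is analytic across $x$. It is not identically $b^2$, and $\psi=b^2-Z\ge0$ on the gap. This gives (11).

If that side is a signal band, then $h(x)$ is a corner of $L$, say $c$. Put $G=(h-c)/(h-\bar c)$. By (7), and because the bands avoid $E$, the function $G$ has no zeros in a small closed upper half-disc punctured at $0$. It has constant argument on each of the two real radii.

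For suitable real $\gamma_0,\gamma_1$, the function $\log G-\gamma_0\log\theta-i\gamma_1$ is therefore real on both radii. It reflects to an analytic function on a punctured disc. Its exponential grows at most like a power of $1/|\theta|$ and has a single-valued logarithm, so it extends to $0$ with a nonzero value. Thus $|h-c|\asymp|\theta|^{\gamma_0}$. The two circles cross transversally at $c$, so $\psi\asymp|h-c|$ on the signal band. This proves (11).

Now let $g=z^{-k}r$ be admissible for $\Delta_p$, with $J(g)-J(h)\le\delta^2$ and $\delta>0$ small. Then $g$ is bounded by a fixed constant, and strong convexity gives $\int f|g-h|^2d\sigma\le\delta^2$.

Use the variable $y=\pm\tan(\theta/2)$, with the sign chosen so that (11) holds for $0<y\le y_0$ and $\psi=0$ for $-y_0\le y<0$. The function $R=b^2-|g|^2$ is rational in $y$ of degree at most $2p$. By Chebyshev's inequality, $|R-\psi|\le\delta^{1/2}$ on $[-y_0,y_0]$ outside a set of measure $O(\delta)$.

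Hence $|R(y)/R(-y)|\ge\kappa'\delta^{-1/4}$ on $[\delta^{1/(4\gamma)},y_0]$, outside a set of $dy/y$-measure $O(\delta^{3/4})$. It follows that

$$\int_0^\infty\Big|\log\Big|\frac{R(y)}{R(-y)}\Big|\Big|\,\frac{dy}y\ \ge\ \kappa''\log^2\frac1\delta .$$

On the other hand, a nonzero finite zero or pole $\zeta$ of $R$ contributes at most

$$\int_0^\infty\log\Big|\frac{y+|\zeta|}{y-|\zeta|}\Big|\,\frac{dy}y=\frac{\pi^2}2$$

to this integral, and there are at most $4p$ of them. So $\log(1/\delta)=O(\sqrt p)$. ∎

## 4. The minimax filter for one capacity class

Suppose now that the signal density $f_S=P_S/Q$ is known and strictly positive. Let $v$ be any finite 2-alternating capacity on $\mathbb T$ in the sense of [9, 16]. The noise spectrum ranges over $\mathscr M_v$, the weakly compact convex set of measures $m\le v$ with $m(\mathbb T)=v(\mathbb T)$.

The spectrum of $Y$ then ranges over $\mathscr M_{v_Y}$, where $v_Y=v+f_S\sigma$. Indeed, passing to complements shows that every member of $\mathscr M_{v_Y}$ dominates $f_S\sigma$. We write $m'$ for the density of the absolutely continuous part of $m$. The following is Theorem 4.1 of [9], in the form stated in [16], when one of the two capacities is a measure.

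**LEMMA 4.1 (Huber–Strassen).** *Let $m_0$ be a nonzero finite measure, and let $\pi$ be a version of the Huber–Strassen derivative $dm_0/dv_Y$. There is a $q\in\mathscr M_{v_Y}$ for which $\pi$ is a version of $dm_0/dq$ and $q(\pi>t)=v_Y(\pi>t)$ for every $t\ge0$.*

Factor $Q=|A|^2$, where the polynomial $A$ has degree at most $d$ and no zeros in $\overline{\mathbb D}$. Let $\mathscr R$ be the space of functions $r$ such that $Ar$ is a polynomial of degree at most $d+k_+$.

For $0\ne r\in\mathscr R$, let $(\pi_r,q_r)$ be given by Lemma 4.1 with $m_0=|r|^2\sigma$. Then $\pi_r=|r|^2/q_r'$ a.e., and $\pi_r$ vanishes a.e. for the singular part of $q_r$. Integration over level sets gives

$$\int\pi_r\,dm\le\int\pi_r\,dq_r=\int|r|^2d\sigma,\qquad m\in\mathscr M_{v_Y}. \tag{12}$$

In particular $\int|r|^2(m'/q_r')\,d\sigma\le\int|r|^2d\sigma$. Since $s+1/s>2$ for positive $s\ne1$, it follows that for $m\in\mathscr M_{v_Y}$,

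$$\int|r|^2\frac{q_r'}{m'}\,d\sigma\le\int|r|^2d\sigma\quad\text{implies}\quad m'=q_r'\text{ a.e.} \tag{13}$$

Thus $q_r'$ does not depend on the choices made in Lemma 4.1. Let $\Phi_r$ be the outer function with $|\Phi_r|^2=q_r'$ and $\Phi_r(0)>0$. Write $[\,\cdot\,]_+$ for the orthogonal projection onto $H^2$, and $[\,\cdot\,]_-$ for the complementary projection.

**THEOREM 4.2.** *Suppose that the zero filter is not minimax, as is always the case when $k\ge0$. Then the equation*

$$r=\big[z^kf_S/\overline{\Phi_r}\big]_+ \tag{14}$$

*has exactly one nonzero solution in the finite-dimensional space $\mathscr R$. Define $h=z^{-k}r/\Phi_r$ on a Borel set of full $\sigma$-measure on which $|r/\Phi_r|^2=\pi_r$, and $h=0$ elsewhere. Then $h$ is minimax, and $q_r-f_S\sigma$ is a least favorable noise spectrum.*

**PROOF.** In terms of the spectrum $m$ of $Y$, the error is

$$e(g;m)=\int f_S\,d\sigma-2\operatorname{Re}\int gf_S\,d\sigma+\int|g|^2dm .$$

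For $k\ge0$, a small positive constant has smaller worst-case error than zero.

Let $\Phi$ be the outer factor of $m'$, positive at $0$. Completing the square shows that the optimal filter for $m$ vanishes on the singular part of $m$ and equals $z^{-k}r/\Phi$ a.e., where $r=[z^kf_S/\bar\Phi]_+$. This $r$ lies in $\mathscr R$, because

$$Ar=z^kP_S/(\bar A\bar\Phi)-A[z^kf_S/\bar\Phi]_-$$

has no Fourier coefficients beyond $d+k_+$.

If $r\ne0$ solves (14), then $h$ is optimal for $q_r$. Also $|h|^2\le\pi_r$ everywhere, so (12) gives $e(h;m)\le e(h;q_r)$ for every $m\in\mathscr M_{v_Y}$. We thus have a saddle point.

For existence, let $V(m)=\min_ge(g;m)$. This is an infimum over trigonometric polynomials, so it is upper semicontinuous and has a maximizer $q$. Let $g_0=z^{-k}r/\Phi$ be the optimal filter for $q$. Then $r\ne0$, since otherwise the zero filter would be minimax.

Let $g_s$ be optimal for $(1-s)q+sq_r$, where $0<s<1$. Take all these filters to vanish on a $\sigma$-null set that carries the singular parts of $q$ and $q_r$. Then

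$$V(q)\ge(1-s)\Big[V(q)+\int|g_s-g_0|^2dq\Big]+s\,e(g_s;q_r).$$

Hence $e(g_s;q_r)\le V(q)$, and $g_s\to g_0$ in $L^2(\sigma)$ as $s\to0$. Fatou's lemma along a subsequence gives $e(g_0;q_r)\le e(g_0;q)$. This is the hypothesis of (13) with $m=q$. So $\Phi=\Phi_r$, and $r$ solves (14).

Finally, let $r_1,r_2$ be nonzero solutions. Saddle points are interchangeable, so both give the same filter $h$ a.e. By orthogonality, $\bar h(q_{r_1}'-q_{r_2}')\in z^{k+1}H^1$. Multiplying by $h$ shows that the bounded real function $|r_1|^2-|r_2|^2$ lies in $zH^\infty$, so it vanishes. Since $|r_i|^2=|h|^2q_{r_i}'$, we get $\Phi_{r_1}=\Phi_{r_2}$, and then $r_1=r_2$. ∎

For $k\ge0$, the substitution $g\mapsto1-g$ gives the corresponding result for known rational noise and a signal in a capacity class. When the known spectrum is white and $k=0$, the function $r$ is constant. One then recovers the known reduction to a robust test against Lebesgue measure; see [21]. Huber–Strassen derivatives with respect to a fixed measure also solve the minimax matched filter problem [5]. In Theorem 4.2 the measure $|r|^2\sigma$ is itself unknown, and (14) selects it.

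## 5. Discussion

Theorem 2.2(i) is the causal form of Poor's clipping rule. If $K$ is set equal to zero, then $W=f_S/f$ is the nominal smoother and $\Pi$ clips it to $[1-a,b]$, as in formula (6) of [16]. Under causality the interval opens into a lens and $W$ acquires a complex correction. Even so, the number of bands keeps the order that it has for the smoother.

That order cannot be improved. Take $k=0$ and a first-order model with nonconstant $h$, and replace $z$ by $z^d$ in $h$ and in all densities. Since $K(z^d)\in zH^1$, the result is a saddle point for a model of order $d$. Its filter has valence $d$, and it has at least $d$ bands of each kind. We do not claim that the constants $3$ and $8$ are optimal.

The case excluded from Theorem 2.2 is easy to recognize when $k\ge0$. A constant minimizer of $J$ lies in $(0,1)$. The function $K$ in (5) is then real and belongs to $zH^1$, so it vanishes and $q_S$ is proportional to $q_N$. Conversely, a proportional pair has a constant optimal filter, whose error is the same for all pairs in the classes. That filter is therefore minimax.

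The results apply to real sequences as well. If the nominal densities are even, uniqueness shows that $h$ has real coefficients. Averaging a least favorable pair with its reflection then gives an even one.

Theorem 3.1 reduces first-order filtering to minimizing $J$ over $a$, $b$, $w_*$, $\rho$ and an automorphism of the disc. The set $\{\hat\varphi>\varphi\}$ is the continuation region for optimally stopping a planar Brownian motion with reward $\varphi$, no later than its exit from the lens. Such sets are familiar as Hele-Shaw domains [17], quadrature domains [18] and harmonic balls [19]. The radial argument for $u>0$ is a standard device in that subject.

For two contaminated spectra of higher order we have described the saddle point but have not given a closed formula for it. We also have no analogue of Theorem 2.2 when both spectra range over other capacity classes, such as band or variational neighborhoods.
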